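\documentclass[reqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eq}{x^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A short proof of recurrence in adversarial regularized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mertikopoulos, Papadimitriou and Piliouras showed that continuous-time regularized learning is Poincar\'e recurrent in zero-sum games with an interior equilibrium. We give a short, self-contained proof. Once the value of the game is set to zero, the players' cumulative payoffs are bounded, and letting the players update in turns reduces recurrence to a pigeonhole count. The proof needs no change of variables, no Liouville formula and no flow, and it works for all continuous, strictly convex regularizers. It also covers constant-sum polymatrix games and their positive affine transformations.
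\end{abstract}

\maketitle

\section{Introduction}

Regularization is the standard way to turn past payoffs into present decisions without overreacting to them. Under \emph{Follow the Regularized Leader} (FoReL), a player records the cumulative payoff, or \emph{score}, of each action, and plays the mixed strategy that maximizes the expected score minus a convex penalty. In a zero-sum game, the time averages of the resulting play approach equilibrium.

Play itself does not. Mertikopoulos, Papadimitriou and Piliouras \cite{MPP} proved that, if the game has an interior equilibrium, almost every trajectory keeps coming back arbitrarily close to where it began. This extended a theorem of Piliouras and Shamma \cite{PS} on the replicator dynamics. The proof in \cite{MPP} passes from scores to score differences, builds a reduced dynamical system on these, and shows that it is divergence-free. A conserved quantity and two lemmas on diverging score sequences then bound the reduced orbits, and the theorems of Liouville and Poincar\'e finish the argument.

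The result has since been interpreted through Hamiltonian mechanics \cite{BP,OF} and passivity \cite{CP}. It has also been extended to games with imperfect information \cite{Per}, periodic games \cite{Fiez}, quantum games \cite{LMB} and harmonic games \cite{Leg}. As far as we know, every existing proof applies Poincar\'e's theorem to a volume-preserving flow. Such a flow is not free of charge. The classical form of Liouville's formula requires a $C^{1}$ vector field, which already fails for Euclidean regularization, and under the hypotheses of \cite{MPP} the field need not even be Lipschitz. This suggests a question:
\begin{quote}
\centering\itshape
How much of this machinery does recurrence require?
\end{quote}

\subsection*{Our results}

We prove the recurrence theorem of \cite{MPP} in about a page, using only Fubini's theorem and the Arzel\`a--Ascoli theorem. The underlying principle is still Poincar\'e's: bounded motion that preserves volume must return. The savings come from two places.

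First, we work with the scores $y_{i}$ themselves. If the game has value zero and $\eq$ is an interior equilibrium, then
\[
\ip{y_{1}}{\eq_{1}},\qquad \ip{y_{2}}{\eq_{2}},\qquad h_{1}^{\ast}(y_{1})+h_{2}^{\ast}(y_{2})
\]
are conserved \emph{separately}, where $h_{i}^{\ast}$ is the conjugate of player $i$'s regularizer. The last quantity caps the largest scores and the first two fix their weighted means, so all scores are bounded. These few lines replace the reduced system and Lemmas D.1 and D.2 of \cite{MPP}. Whenever the theorems of Liouville and Poincar\'e can be quoted as they are there, nothing more is needed.

Second, we never show that the dynamics preserve volume. If the players update in turns, each update is a shear, and shears preserve volume however rough the regularizers are. We count returns for these updates over finite horizons, and then let the step size tend to zero.

The same proof handles constant-sum polymatrix games. For completeness, we also give a short proof of the companion theorem of \cite{MPP} on games with no interior equilibrium. It dispenses with strong convexity and includes the polymatrix case, which was left open there.

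Several ingredients are borrowed. From \cite{MPP} come the use of score space, the observation that volume is preserved because a player's payoff vector does not depend on their own strategy, and the invariant $\sum_{i}[h_{i}^{\ast}(y_{i})-\ip{y_{i}}{\eq_{i}}]$, which combines the three above. The conservation of $\sum_{i}h_{i}^{\ast}(y_{i})$ is due to Bailey and Piliouras \cite{BP}, following Hofbauer's work on the replicator dynamics \cite{Hof}. They also point out that the scores drift at the rate of the equilibrium payoff, so we claim no novelty for the normalization by itself.

Bailey, Gidel and Piliouras \cite{BGP} showed that alternating gradient descent preserves volume, and used this to prove that it is recurrent in unconstrained games. The alternating scheme for general regularizers is the one studied by Wibisono, Tao and Piliouras \cite{WTP}. Our compactness step is the usual proof of Peano's existence theorem, and our count is a finite-horizon form of Poincar\'e's \cite{Poi}. What we add is the way these pieces fit together. In particular, we do not need the alternating iterates to remain bounded, a property that \cite{WTP} only conjectures.

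\section{Background from game theory}

\subsection{Finite games}

Each player $i=1,\dots,N$ has a finite action set $\A_{i}$ and a simplex of mixed strategies $\X_{i}=\Delta(\A_{i})$. We put $\X=\prod_{i}\X_{i}$ and extend the payoff functions $u_{i}$ multilinearly to $\X$. The \emph{payoff vector} of player $i$ is $v_{i}(x)=(u_{i}(\alpha;x_{-i}))_{\alpha\in\A_{i}}$. It does not depend on $x_{i}$, and $u_{i}(x)=\ip{v_{i}(x)}{x_{i}}$.

A profile $\eq$ is a \emph{Nash equilibrium} if $u_{i}(x_{i};\eq_{-i})\le u_{i}(\eq)$ for all $i$ and all $x_{i}\in\X_{i}$. It is \emph{interior} if all its coordinates are positive. Every action is then a best response, so
\begin{equation}\label{eq:indiff}
u_{i}(x_{i};\eq_{-i})=u_{i}(\eq)\qquad\text{for all $i$ and all $x_{i}\in\X_{i}$.}
\end{equation}

\subsection{Zero-sum games and their network versions}\label{sec:net}

A two-player game is \emph{zero-sum} if $u_{1}+u_{2}=0$, and its \emph{value} is the equilibrium payoff of player $1$. In a \emph{constant-sum polymatrix game}, the players are the vertices of a graph, each edge $\{i,j\}$ carries a two-player game with $u_{ij}(x_{i},x_{j})+u_{ji}(x_{j},x_{i})=c_{ij}$, and player $i$ receives $\bar u_{i}(x)=\sum_{j\sim i}u_{ij}(x_{i},x_{j})$. A \emph{positive affine transformation} of such a game has payoffs $u_{i}=\bar u_{i}/w_{i}+b_{i}$, with $w_{i}>0$ and $b_{i}\in\R$.

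\section{Learning with regularization}

A \emph{regularizer} is a continuous, strictly convex function $h_{i}\colon\X_{i}\to\R$. (In \cite{MPP} it is also assumed smooth on the relative interior of each face.) Its \emph{conjugate} and its \emph{choice map} are defined for $y_{i}\in\R^{\A_{i}}$ by
\[
h_{i}^{\ast}(y_{i})=\max_{x_{i}\in\X_{i}}\{\ip{y_{i}}{x_{i}}-h_{i}(x_{i})\},
\qquad
Q_{i}(y_{i})=\argmax_{x_{i}\in\X_{i}}\{\ip{y_{i}}{x_{i}}-h_{i}(x_{i})\}.
\]
The scores evolve in $\Y=\prod_{i}\R^{\A_{i}}$ according to
\begin{equation}\label{eq:FRL}\tag{FoReL}
y_{i}(t)=y_{i}(0)+\int_{0}^{t}v_{i}(x(s))\,ds,\qquad x_{i}(t)=Q_{i}(y_{i}(t)).
\end{equation}
Equivalently, $\dot y=V(y)$ with $V=v\circ Q$.

Two facts are immediate. Testing the maximum at a vertex of $\X_{i}$ gives
\begin{equation}\label{eq:max}
\max_{\alpha}y_{i\alpha}\le h_{i}^{\ast}(y_{i})+\max h_{i}.
\end{equation}
Also, $Q_{i}(y_{i})$ does not change when the same number is added to all coordinates of $y_{i}$. Hence, subtracting from $u_{i}$ a payoff that depends only on $x_{-i}$ does not change the trajectories of play $x(t)$ that arise from a given $y(0)$.

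The only other property we need is standard, and we include its proof.

\begin{lemma}\label{lem:Q}
The map $Q_{i}$ is uniformly continuous, and $\nabla h_{i}^{\ast}=Q_{i}$.
\end{lemma}

\begin{proof}
Drop the index, and let $x=Q(y)$ and $x'=Q(y')$. Comparing each maximizer with the midpoint of $x$ and $x'$ gives
\[
h(x)+h(x')-2h\bigl(\tfrac{x+x'}{2}\bigr)\le\tfrac12\ip{y-y'}{x-x'}.
\]
The left-hand side is continuous on a compact set and positive for $x\ne x'$, so $y-y'\to0$ forces $x-x'\to0$. The gradient formula now follows from $\ip{y'-y}{x}\le h^{\ast}(y')-h^{\ast}(y)\le\ip{y'-y}{x'}$.
\end{proof}

\section{Recurrence of regularized learning}

We now turn to the long-run behavior of \eqref{eq:FRL}. We write $\vol$ for Lebesgue measure on $\Y$.

\begin{definition}
A solution of \eqref{eq:FRL} is \emph{recurrent} if $x(t_{m})\to x(0)$ for some sequence $t_{m}\uparrow\infty$.
\end{definition}

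In \cite{MPP}, the dynamics are treated as a semiflow, so each initial score determines one solution. We do not need to assume this. As in the theory of set-valued dynamics \cite{FR}, we ask whether an initial score starts a recurrent solution. When solutions are unique, this is the same as asking whether \emph{the} solution is recurrent.

\subsection{Two players and an interior equilibrium}

Our main goal is the following form of \cite[Theorem 4.2]{MPP}.

\begin{theorem}\label{thm:main}
In a two-player zero-sum game with an interior Nash equilibrium, Lebesgue almost every $y(0)\in\Y$ starts a recurrent solution of \eqref{eq:FRL}. In particular, in the semiflow setting of \cite{MPP}, almost every trajectory is recurrent.
\end{theorem}

The proof has three steps:
\begin{enumerate}
\item When the value is zero, every solution $y(t)$ is bounded.
\item Updating in turns preserves volume, and yields solutions in the limit.
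\item The turn-based updates return on a schedule that does not depend on the step size, so the returns survive the limit.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the scores are bounded.}
Let $\eq$ be an interior equilibrium. Adding constants to the payoffs does not affect play, so we may assume that the value is zero. By \eqref{eq:indiff}, every strategy earns $0$ against $\eq_{i}$, and so $\eq_{i}$ earns $0$ against every strategy. Thus, for all $x\in\X$,
\begin{equation}\label{eq:zero}
\ip{v_{i}(x)}{\eq_{i}}=0\quad\text{for each $i$},
\qquad\text{and}\qquad
\sum_{i}\ip{v_{i}(x)}{x_{i}}=0.
\end{equation}
Along a solution, these are the time derivatives of $\ip{y_{i}}{\eq_{i}}$ and of $\sum_{i}h_{i}^{\ast}(y_{i})$. Hence the sets
\[
K_{c}=\Bigl\{y\in\Y:\ \sum_{i}h_{i}^{\ast}(y_{i})\le c\ \text{ and }\ \ip{y_{i}}{\eq_{i}}\ge-c\text{ for all $i$}\Bigr\},\qquad c=1,2,\dots,
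\]
which cover $\Y$, are invariant. On $K_{c}$, the numbers $\max_{\alpha}y_{i\alpha}$ are each at least $-c$, and their sum is bounded above by \eqref{eq:max}. So all scores are bounded above on $K_{c}$. Since $\ip{y_{i}}{\eq_{i}}\ge-c$ and $\eq_{i}$ has positive coordinates, they are bounded below as well. Therefore every solution is bounded.

\smallskip
\emph{Step 2: taking turns.}
Let $R_{n}\colon\Y\to\Y$ be one round in which the players, one after the other, replace $y_{i}$ by $y_{i}+V_{i}(y)/n$, each using the current $y$. Since $V_{i}$ does not depend on $y_{i}$, each move translates $y_{i}$ by a continuous function of the other scores. It is therefore a homeomorphism, and it preserves volume by Fubini's theorem. The same is true of the $n$-fold iterate $S_{n}=R_{n}^{n}$.

Given $y\in\Y$, let $\gamma_{n}$ be the polygonal path that is at $R_{n}^{k}(y)$ at time $k/n$, so that $\gamma_{n}(k)=S_{n}^{k}(y)$. As $V$ is bounded, these paths share a Lipschitz constant, and the $i$-th block of $\dot\gamma_{n}(t)$ is the value of $V_{i}$ at a point within $O(1/n)$ of $\gamma_{n}(t)$. As $V$ is uniformly continuous, $\dot\gamma_{n}-V(\gamma_{n})\to0$ uniformly. By the Arzel\`a--Ascoli theorem, every subsequence of $(\gamma_{n})$ has a further subsequence that converges locally uniformly. Its limit satisfies $\gamma(t)=y+\int_{0}^{t}V(\gamma(s))\,ds$, so it is a solution starting at $y$.

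\smallskip
\emph{Step 3: counting.}
Fix $\delta>0$. List all pairs $(B_{j},D_{j})$, $j\ge1$, of open balls in $\Y$ with rational centers and radii, and choose integers $T_{j}\ge2^{j}\vol(D_{j})/\delta$. Consider the open sets
\[
E_{n,j}=\bigl\{y\in B_{j}:\ S_{n}^{k}(y)\in D_{j}\setminus\overline{B_{j}}\ \text{ for }k=1,\dots,T_{j}\bigr\},
\qquad
E_{n}=\bigcup_{j}E_{n,j}.
\]
The images $S_{n}^{k}(E_{n,j})$, $1\le k\le T_{j}$, lie in $D_{j}$. They are disjoint, because $S_{n}^{k}(y)=S_{n}^{l}(y')$ with $y,y'\in E_{n,j}$ and $k<l$ would give $S_{n}^{l-k}(y')=y\in B_{j}$. Hence $\vol(E_{n,j})\le\vol(D_{j})/T_{j}$, and $\vol(E_{n})\le\delta$ for every $n$. The set $E=\bigcup_{m}\bigcap_{n\ge m}E_{n}$ is an increasing union of sets of volume at most $\delta$, so $\vol(E)\le\delta$ too.

Now let $y\notin E$. By Step 2, there is a subsequence along which $y\notin E_{n}$ and $\gamma_{n}$ converges to a solution $\gamma$. We claim that
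\begin{equation}\label{eq:inf}
\inf_{k=1,2,\dots}\|\gamma(k)-y\|=0.
\end{equation}
If not, then since $\gamma$ is bounded, there is a $j$ such that $y\in B_{j}$ and all of $\gamma(1),\gamma(2),\dots$ lie in the open set $D_{j}\setminus\overline{B_{j}}$. Far enough along the subsequence, $\gamma_{n}(1),\dots,\gamma_{n}(T_{j})$ lie there too. This says that $y\in E_{n,j}$, a contradiction.

If the infimum in \eqref{eq:inf} is attained, repeating the resulting loop gives a periodic solution starting at $y$. Otherwise $\gamma(t_{m})\to y$ for some integers $t_{m}\uparrow\infty$, and $\gamma$ is recurrent because $Q$ is continuous. So every $y\notin E$ starts a recurrent solution, and $\delta$ was arbitrary.
\end{proof}

\begin{remark*}[The smooth case]
If $Q$ is $C^{1}$, as it is for multiplicative weights, one can stop after Step 1. Indeed, $V$ is then a bounded $C^{1}$ field with $\partial V_{i\alpha}/\partial y_{i\alpha}=0$. Its flow preserves volume by Liouville's formula, and Poincar\'e's theorem applies on each compact invariant set $K_{c}$. Steps 2 and 3 replace these two citations and remove the need for smoothness.
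\end{remark*}

\begin{remark*}[The reference measure]
The initial condition in \cite{MPP} is written $x(0)=Q(y(0))$, and the null set that the proof there produces is a set of score differences. By Fubini's theorem, this is equivalent to a null set of initial scores, as in Theorem \ref{thm:main}. The statement also holds for Lebesgue measure on $\X$ whenever the regularizers have almost everywhere nonsingular Hessians, which includes all smooth, strongly convex ones (Corollary \ref{cor:primal}). If a Hessian is singular on a set of positive measure, neither proof provides this change of measure, and we do not claim it.
\end{remark*}

\subsection{Two players and no interior equilibrium}

Without an interior equilibrium, the lower bound on the scores is lost, but $\sum_{i}h_{i}^{\ast}(y_{i})$ is still conserved. This is enough to recover \cite[Theorem 4.3]{MPP}, without the strong convexity assumed there.

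\begin{theorem}\label{thm:boundary}
Let $\eq$ be an equilibrium of maximal support in a two-player zero-sum game. Along every solution of \eqref{eq:FRL}, each action $\alpha\notin\supp(\eq_{i})$ satisfies $\int_{0}^{\infty}x_{i\alpha}(t)\,dt<\infty$ and $x_{i\alpha}(t)\to0$.
\end{theorem}

Thus the distance from $x(t)$ to the face spanned by $\supp(\eq)$, or equivalently to its relative interior, tends to zero. This is the sense in which convergence is established in \cite{MPP}. The proof is in Appendix \ref{app:proofs}.

\subsection{Polymatrix games and affine changes of payoffs}

Steps 2 and 3 apply verbatim to any number of players, and Step 1 uses the game only through \eqref{eq:zero}. A weighted form of \eqref{eq:zero} holds on networks. This gives the first part of the next theorem, which corresponds to \cite[Theorem 4.4]{MPP}; the calculation is in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:net}
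Consider a positive affine transformation of a constant-sum polymatrix game. If it has an interior equilibrium, the conclusion of Theorem \ref{thm:main} holds. The conclusion of Theorem \ref{thm:boundary} holds in all cases.
\end{theorem}

\section{Conclusions}

Recurrence of regularized learning rests on two elementary facts. Scores whose maximum is capped and whose weighted mean is fixed cannot escape, and a player whose update depends only on the other players cannot compress volume. Neither fact requires smooth regularizers or special coordinates. When the dynamics have several solutions from the same point, our argument selects a recurrent one. We do not know whether, for almost every initial score, all of them are recurrent.

\appendix

\section{Proofs of the extensions}\label{app:proofs}

We use the notation of Section \ref{sec:net}.

\begin{proof}[Proof of the first part of Theorem \ref{thm:net}]
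Let $\eq$ be an interior equilibrium and let $C$ be the sum of the constants $c_{ij}$ over all edges, so that $\sum_{i}\bar u_{i}\equiv C$. Exchanging the two players on each edge and using \eqref{eq:indiff}, we get
\[
\sum_{i}\bar u_{i}(\eq_{i};x_{-i})=2C-\sum_{j}\bar u_{j}(x_{j};\eq_{-j})=2C-\sum_{j}\bar u_{j}(\eq)=C.
\]
Hence $\sum_{i}w_{i}[u_{i}(x)-u_{i}(\eq_{i};x_{-i})]=0$ for all $x\in\X$. Now subtract $u_{i}(\eq_{i};x_{-i})$ from $u_{i}(x)$, which does not affect play. The new payoff vectors satisfy
\[
\ip{v_{i}(x)}{\eq_{i}}=0\quad\text{for each $i$},
\qquad\text{and}\qquad
\sum_{i}w_{i}\ip{v_{i}(x)}{x_{i}}=0.
\]
The proof of Theorem \ref{thm:main} now applies from \eqref{eq:zero} onward, with the sums over players in Step 1 weighted by $w_{i}$.
\end{proof}

The next proof uses a basic fact of linear programming \cite[Chapters 7--8]{Sch}: if a linear function is unbounded above on a nonempty polyhedron $\{\xi:L\xi\le b\}$, then it is positive at some $d$ with $Ld\le0$.

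\begin{proof}[Proof of Theorem \ref{thm:boundary} and of the second part of Theorem \ref{thm:net}]
It suffices to treat the polymatrix case. Subtracting $c_{ij}/2$ from each $u_{ij}$ and $b_{i}$ from each $u_{i}$ changes neither play nor equilibria. We then have $w_{i}v_{i}(x)=(Mx)_{i}$ for a skew-symmetric matrix $M$. Since $\ip{Mp}{p}=0$, a profile $p$ is an equilibrium if and only if $\ip{Mp}{e}\le0$ for every vertex $e$ of $\X$. In particular, the equilibria form a convex set, so the support of $\eq$ contains that of every equilibrium.

Along a solution, $\sum_{i}w_{i}h_{i}^{\ast}(y_{i})$ has derivative $\ip{Mx}{x}=0$. By \eqref{eq:max}, $\sum_{i}w_{i}\ip{y_{i}(t)}{e_{i}}$ is therefore bounded above for every vertex $e$. Put $\xi(t)=\int_{0}^{t}x(s)\,ds$, so that $w_{i}(y_{i}(t)-y_{i}(0))=(M\xi(t))_{i}$. For some constant $c$, the path $\xi(t)$ then stays in the polyhedron
\[
P=\Bigl\{\xi\ge0:\ \sum_{\beta}\xi_{1\beta}=\dots=\sum_{\beta}\xi_{N\beta},\ \ \ip{M\xi}{e}\le c\ \text{ for every vertex $e$}\Bigr\}.
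\]
Suppose that the coordinate $\xi_{i\alpha}$ is unbounded on $P$. Then some $d$ with $d_{i\alpha}>0$ satisfies the same constraints with $c=0$. Dividing $d$ by its common block sum gives an equilibrium that uses $\alpha$, so $\alpha\in\supp(\eq_{i})$.

For $\alpha\notin\supp(\eq_{i})$, it follows that $\int_{0}^{\infty}x_{i\alpha}(t)\,dt<\infty$. Moreover, $x_{i\alpha}(t)$ is uniformly continuous, because $y(t)$ is Lipschitz and $Q$ is uniformly continuous. If it did not tend to zero, it would exceed a fixed positive number on infinitely many disjoint intervals of a fixed length, and its integral would diverge.
\end{proof}

\section{An auxiliary result on initial strategies}

Here we pass from Lebesgue measure on scores to Lebesgue measure on strategies. Derivatives of $h_{i}$ are taken along $\X_{i}$.

\begin{corollary}\label{cor:primal}
Suppose that each $h_{i}$ is $C^{2}$ on the relative interior of $\X_{i}$, with almost everywhere nonsingular Hessian. Then the recurrence statements of Theorems \ref{thm:main} and \ref{thm:net} hold for Lebesgue almost every $x(0)\in\X$ and every $y(0)$ with $Q(y(0))=x(0)$.
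\end{corollary}

\begin{proof}
Let $Z$ be the null set of scores that start no recurrent solution, and let $\Y_{0}=\{y\in\Y:\sum_{\alpha}y_{i\alpha}=0\text{ for all }i\}$. Adding a constant to all the scores of one player preserves $Z$. So $Z=Z_{0}+\Y_{0}^{\perp}$, where $Z_{0}=Z\cap\Y_{0}$ is null in $\Y_{0}$ by Fubini's theorem.

If $x=Q(y)$ is interior, the first-order condition says that the orthogonal projection of $y$ on $\Y_{0}$ is $g(x)=(\nabla h_{i}(x_{i}))_{i}$. The exceptional interior profiles thus lie in $g^{-1}(Z_{0})$. This set is null, because $g$ is a local diffeomorphism on an open set of full measure. The boundary of $\X$ is null as well.
\end{proof}

\end{document}
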